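# Linear Dynamics: Eigenvalues from one extra observation

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a linear dynamical system do not depend on the basis in which its state is measured. We determine how long a trajectory must be for an estimator with the same invariance to learn them. For a stable Gaussian system with $n$ states and $n$ outputs, $n$ observations carry no invariant information. The number of further observations that is necessary and sufficient for consistently estimating the eigenvalue distribution is *one* for time-reversible systems, *any number tending to infinity* for normal systems with complex eigenvalues, and $n^{1-o(1)}$ for reversible systems with unknown sensor noise. In the first two cases we find the minimax rate and attain it in polynomial time. The transition matrix itself cannot be estimated consistently at these lengths.

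The main tool is a limit law for the linear recurrence that fits $n+1$ noisy observations exactly. The power spectrum of its coefficients solves an operator scaling equation.

## 1 Introduction

A linear dynamical system (LDS) can produce very different time series depending on how it is measured. Hsu, Hardt and Hardt [1] therefore compare systems through the eigenvalues of the transition matrix, which a change of basis preserves. They estimate the eigenvalues from a linear recurrence shared by all output channels, and ask what can be learned when identification is out of reach. Their guarantee fixes the system and lets the length $T$ grow. Its constants can be exponential in the dimension $n$.

When $T$ is comparable to $n$, identification is statistically impossible. *At what length does a trajectory, recorded in an arbitrary unknown basis, begin to reveal its eigenvalues?* We answer this for estimators whose output does not depend on that basis. They learn nothing when $T\le n$. Beyond that point the answer depends on the surplus $d=T-n$.

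| Systems | Consistent if and only if | Minimax error for $n<T=O(n)$ |
|---|---|---|
| Reversible | $d\ge1$ | $\asymp 1/\log n$ |
| Normal, complex eigenvalues | $d\to\infty$ | $\asymp 1/\log(1+d)$ |
| Reversible, unknown sensor noise | $d\ge n^{1-o(1)}$ | not determined here |

At $T=n+1$ there is, up to scale, exactly one recurrence $\sum_t a_ty_t=0$, and it interpolates the noise. We show that the autocorrelations of its coefficients nevertheless concentrate around a deterministic sequence. For reversible systems this sequence determines the eigenvalue distribution through an explicit formula. The resulting estimator uses only the $n+1$ numbers $a_t$. No estimator, invariant or not, has a better rate, even with $100n$ observations.

Complex eigenvalues cannot be recovered from a bounded number of recurrences. They appear in the cross-correlations between recurrences, which have size $n^{-1/2}$ and whose limiting covariance we compute.

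**Organization.** Sec. 3 defines the model. Sec. 4 states the limit laws and the minimax theorem. Sec. 5 gives the algorithms and applies them to clustering. The appendix contains the full proofs.

## 2 Related Work

**Linear dynamical system identification.** Finite-sample guarantees include [2, 3]. Vu, Lokhov and Vuffray [4] recover symmetric systems entrywise from few observations in known coordinates. A fixed entrywise accuracy does not control the eigenvalues. For noiseless dynamics, the roots of an exact recurrence are eigenvalues. This underlies dynamic mode decomposition [5] and Prony-type methods [6]. Here the noise is as large as the signal, and we do not use the roots.

**Spectrum estimation.** Kong and Valiant [7] estimate covariance spectra from sublinearly many samples. We borrow their passage from moments to Wasserstein distance and their moment-matching distributions. The closest work on time series is by Namdari, Aue and Paul [8], building on Liu, Aue and Paul [9]. They assume Hermitian coefficient matrices that share an orthonormal eigenbasis with a bounded innovation covariance. Under a nondegeneracy condition, they prove consistency for spectra on a known finite grid when $T/n$ converges. We allow any invertible sensor matrix and complex eigenvalues, need no known support, and prove matching lower bounds.

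**Null vectors and scaling.** Nguyen and Vu [10] study the null vector of a matrix with independent, identically distributed entries. For independent channels, our scaling equation is a formal limit of the equations in [8, 9] at the origin, but those global laws do not describe an individual null vector. The equation is an instance of operator scaling [11], and we solve it by the contraction method of [12, 13]. Landa and Kluger [14] use a different link between scaling and random matrices. Our change of measure is a form of the Kac–Rice formula. Our lower bounds use the second-moment method for weak spikes, as in [15].

## 3 Preliminaries

### 3.1 Linear dynamical systems

We observe $Y=[y_1,\dots,y_T]$ from a stationary Gaussian system
$$h_t=Ah_{t-1}+\zeta_t,\qquad y_t=C(h_t+\xi_t),$$
with independent centered white noises $\zeta_t,\xi_t\in\mathbb R^n$. The matrix $C$ is unknown and invertible, with no bound on its condition number. We choose the state basis so that $\operatorname{Cov}h_t=I$.

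**Assumptions.** Fix $\rho\in(0,1)$ and $\sigma>0$, and assume $\|A\|\le\rho$. We consider three classes.

- $\mathcal S$: $A$ is symmetric and $\xi=0$. These are exactly the time-reversible systems without sensor noise.
- $\mathcal N$: $A$ is normal and $\xi=0$. After a change of basis, this includes normal dynamics driven by isotropic noise.
- $\mathcal S_\sigma$: $A$ is symmetric and $\operatorname{Cov}\xi_t\preceq\sigma^2I$ is unknown.

**Distance between systems.** Let $\mu_A=\frac1n\sum_i\delta_{\lambda_i(A)}$. We use the Wasserstein distance $W_1$, which for two spectra is the mean error under the best matching. The normalized, matched version of the $\ell_2$ distance of [1] is $W_2$. Since $W_1\le W_2\le\sqrt{2W_1}$, both give the same notion of consistency.

**Invariant estimators.** A possibly randomized estimator $\hat\mu$ is *invariant* if $\hat\mu(MY)$ and $\hat\mu(Y)$ have the same law for every fixed $Y$ and invertible $M$. For $T>n$ this means that it depends only on $\ker Y$, the space of exact recurrences. The spectrum of the least-squares estimate of $A$ is an example. For a class $\mathcal C$, put
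$$\mathcal R(\mathcal C)=\inf_{\hat\mu\text{ invariant}}\ \sup_{\mathcal C}\ \mathbb E\,W_1(\hat\mu,\mu_A).$$

### 3.2 Stationary processes

An integral with no stated measure is the average over $\omega\in[0,2\pi]$. Let $e_k(\omega)=e^{-ik\omega}$. Write $u=\sum_ku_ke_k$ and $\|u\|_{\mathsf A}=\sum_k|u_k|$. The $T\times T$ lag matrices are $(S_k)_{st}=\mathbf 1_{s-t=k}$, and $\mathsf T(u)=\sum_ku_kS_k$.

A centered stationary Gaussian process in $\mathbb R^p$ has autocovariances $\Gamma_k=\mathbb E\,y_{t+k}y_t^\top$ and spectral density $F=\sum_k\Gamma_ke_k$. Call it *regular* if, in some basis,
$$K^{-1}I\preceq F(\omega)\preceq KI,\qquad \|\Gamma_k\|\le K\rho^{|k|}.$$
All proofs work in that basis. The three classes above are regular, with $K$ depending only on $\rho$ and $\sigma$. For a positive even function $u$, define
$$\Sigma_u=\int uF,\qquad w_u(\omega)=\tfrac1p\operatorname{tr}\big(\Sigma_u^{-1}F(\omega)\big).$$
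The function $w_u$ does not depend on the basis.

Unless indicated otherwise, constants depend only on $\rho,\sigma,K$ and a fixed $L>1$. Dimensions are assumed sufficiently large.

## 4 Learning eigenvalues from exact recurrences

### 4.1 The scaling law

For a regular process there is a unique positive continuous even function $g$ with
$$g\,w_g=1,\qquad \int g=1 \tag{1}$$
(Lemma A.1). It is the approximate power spectrum of every exact recurrence.

**Theorem 4.1.** *Let $Y$ consist of $T=p+d$ observations of a regular process in $\mathbb R^p$, where $1\le d\le p$. Put $D=\max(d,\lceil\sqrt p\rceil)$. With probability at least $1-e^{-D}$, every unit vector $a\in\ker Y$ satisfies*
$$\sup_k|a^\top S_ka-g_k|\lesssim\sqrt{D\log p/p}.$$

The theorem allows hidden states, non-normal dynamics and correlated noise. See Appendix A for the proof. In outline, reweighting the data by $\det(YY^\top)^{-1/2}$ gives a random kernel vector an explicit density. A change of variables shows that this vector nearly solves (1), except with probability small enough to undo the reweighting.

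For a system in $\mathcal N$, the eigenvalues of $F$ are the Poisson kernels $f_\lambda(\omega)=(1-|\lambda|^2)/|e^{i\omega}-\lambda|^2$. Put
$$G(\lambda)=\int gf_\lambda=\sum_kg_k\operatorname{Re}\lambda^{|k|}.$$
Then (1) reads
$$(1/g)_j=\int\frac{\lambda^j}{G(\lambda)}\,d\mu_A(\lambda),\qquad j\ge0. \tag{2}$$
Both $1/g$ and $G$ are determined by $g$. For real eigenvalues, (2) therefore determines $\mu_A$.

### 4.2 Correlations between recurrences

A measure on the plane also requires the mixed moments $\lambda^j\bar\lambda^l$. Define
$$\kappa(\omega,\omega')=g(\omega)g(\omega')\,\tfrac1p\operatorname{tr}\big(\Sigma_g^{-1}F(\omega)\Sigma_g^{-1}F(\omega')\big).$$
For a system in $\mathcal N$ and $j,l\ge0$,
$$\iint e^{ij\omega-il\omega'}\frac{\kappa(\omega,\omega')}{g(\omega)g(\omega')}=\int\frac{\lambda^j\bar\lambda^l}{G(\lambda)^2}\,d\mu_A(\lambda). \tag{3}$$

The function $\kappa$ is symmetric and bounded below by some $c>0$. By (1), it integrates to one in each variable. Its integral operator $\mathcal K$ thus has norm at most $1-c$ on mean-zero functions, in both $L^2$ and $L^\infty$. Put
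$$u^{(i)}=g\,(e_i-g_i),\qquad \beta_{ij}=\big\langle u^{(i)},(I-\mathcal K)^{-1}u^{(j)}\big\rangle_{L^2}.$$

Let the columns of $V$ be an orthonormal basis of $\ker Y$. Put $B_k=V^\top S_kV$, and write $B^\circ$ for the traceless part of a matrix $B$. The statistic
$$\hat\beta_{ij}=n\,d^{-2}\langle B_i^\circ,B_j^\circ\rangle_F$$
depends only on the kernel.

**Theorem 4.2.** *For a system in $\mathcal N$, $1\le d\le n^{0.01}$ and $|i|,|j|\le n^{1/3}$,*
$$\mathbb E\min\big(1,|\hat\beta_{ij}-\beta_{ij}|\big)\lesssim d^{-1/2}.$$

Appendix B first computes the limit for a kernel of dimension $n^{0.9}$ by integration by parts. It then shows that the statistic is nearly a martingale as the kernel shrinks.

### 4.3 Minimax risk

**Theorem 4.3.** *Let $T=n+d\le Ln$.*

*(a) If $d\le0$, then $\mathcal R(\mathcal C)=\rho$ for each of the three classes. This is the minimax risk with no data.*

*(b) If $d\ge1$, then $\mathcal R(\mathcal S)\asymp1/\log n$.*

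*(c) If $d\ge1$, then $\mathcal R(\mathcal N)\asymp1/\log(1+d)$.*

*(d) For a sequence $d=d(n)\ge1$, $\mathcal R(\mathcal S_\sigma)\to0$ if and only if $\log d/\log n\to1$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. The lower bounds in (a), (c) and (d) use invariance, since an unrestricted estimator can enlarge the kernel by discarding channels. The next result shows that this cannot save a constant fraction of the observations.

**Proposition 4.4.** *For $T\le Ln$, arbitrary estimators satisfy the following in the worst case over $\mathcal S$.*

*(i) $\mathbb E\,W_1(\hat\mu,\mu_A)\ge\rho(1-T/n)$.*

*(ii) $\mathbb E\,W_1(\hat\mu,\mu_A)\gtrsim1/\log n$, even if $C$ is known to be orthogonal.*

*(iii) $\mathbb E\|\hat A-A\|_F\gtrsim\sqrt n$, even if $C=I$.*

## 5 Estimation of the eigenvalue distribution

> **Algorithm 1: Reversible systems.**
> 1. Compute a unit null vector $a$ of $[y_1,\dots,y_{n+1}]$. Set $J=\lceil\log^2n\rceil$.
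> 2. Set $\hat g=\sum_{|k|\le J}(a^\top S_ka)e_k$ and $\hat G(\lambda)=\int\hat gf_\lambda$.
> 3. Return a probability measure $\hat\mu$ on a grid of mesh $1/n$ in $[-\rho,\rho]$ that minimizes $\max_{0\le j\le J}|\int\lambda^j\hat G^{-1}d\hat\mu-(1/\hat g)_j|$.

> **Algorithm 2: Normal systems.**
> 1. Shorten the trajectory if necessary, replacing $d$ by $\min(d,\lfloor n^{0.01}\rfloor)$. Set $J=\lceil\log^2(1+d)\rceil$.
> 2. Set $\hat g=\sum_{|k|\le J}d^{-1}(\operatorname{tr}B_k)e_k$ and $\hat G(\lambda)=\int\hat gf_\lambda$.
> 3. For $0<|j|,|l|\le J$, set $\hat R_{jl}=\sum_{|i|,|i'|\le2J}(1/\hat g)_{i-j}(1/\hat g)_{i'-l}\,\hat\beta_{ii'}$.
> 4. Set $\hat\kappa(\omega,\omega')=1+\sum_{j,l}(I-\hat R^{-1})_{jl}\,e_j(\omega)\overline{e_l(\omega')}$.
> 5. Substitute $\hat g,\hat G,\hat\kappa$ in (3). Return a probability measure on a grid of mesh $1/n$ in $\{|\lambda|\le\rho\}$ that minimizes the largest real or imaginary discrepancy over $0\le j,l\le J$.

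If $\hat g$ is not positive or $\hat R$ is singular, return $\delta_0$.

**Time complexity.** Each algorithm needs one $O(n^3)$ kernel computation, some Fourier coefficients and small matrix operations, and one linear program of polynomial size.

**Convergence rate.** On $\mathcal S$, Algorithm 1 has error $O(1/\log n)$ with probability at least $1-e^{-\sqrt n}$. On $\mathcal N$, Algorithm 2 attains the rate in Theorem 4.3(c). Our estimator for $\mathcal S_\sigma$ (Appendix C.3) is not claimed to be efficient.

### 5.1 Applications to clustering

**Corollary 5.1.** *Consider $M$ series from systems in $\mathcal S$. Each has its own sensor matrix, its own dimension $n_i\ge n$, and length at least $n_i+1$. Suppose every between-cluster $W_1$ distance exceeds every within-cluster distance by $c_1/\log n$, for a large enough constant $c_1$. Given the number of clusters, single linkage on the outputs of Algorithm 1 recovers them with probability at least $1-Me^{-\sqrt n}$.*

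*Proof.* By a union bound, all pairwise distances are estimated within $O(1/\log n)$. ∎

## 6 Conclusion

Basis-invariant learning of eigenvalues becomes possible immediately after the trajectory length passes the dimension. The surplus required is different for reversible dynamics, oscillatory dynamics and noisy sensors, and all three thresholds come from the structure of the exact recurrences.

The minimax results assume Gaussian noise, a stability margin, and as many outputs as states. We report no experiments. The exact rate under sensor noise and the surplus needed for non-normal dynamics remain open.

## Appendix A. Proof of the scaling law

For $a,b\in\mathbb R^T$, write
$$\Sigma_{ab}=\mathbb E[Ya(Yb)^\top]=\sum_k(a^\top S_kb)\Gamma_k,\qquad w_a=\tfrac1p\operatorname{tr}(\Sigma_{aa}^{-1}F).$$
The covariance of all the entries of $Y$ lies between $K^{-1}I$ and $KI$. Hence so does $\Sigma_{aa}$ when $|a|=1$.

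### A.1 Preliminaries

**Lemma A.1.** *Equation (1) has a unique solution, and $K^{-2}\le g\le K^2$. Both $g$ and $1/g$ are uniformly bounded and analytic on a strip of fixed width. If $u$ is positive, continuous and even, and $|\log(uw_u)|\le\eta$, then $|\log(u/(g\int u))|\lesssim\eta$.*

*Proof.* Positive continuous even functions modulo scalars form a complete space under Hilbert's projective metric $\operatorname{osc}\log(u/v)$. By Birkhoff's theorem [12], a positive linear map between cones does not expand the projective metric, and contracts it by $\tanh(\Delta/4)$ if its image has diameter $\Delta<\infty$.

The map $u\mapsto\Sigma_u$ has $\Delta\le4\log K$. Inversion of matrices or of functions is an isometry, and $M\mapsto\operatorname{tr}(MF)$ is positive. So $u\mapsto1/w_u$ is a uniform strict contraction. This gives a unique projective fixed point and the stability bound. Since $\int uw_u=1$ for every $u$, the fixed point satisfies $gw_g=1$.

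With $\int g=1$ we have $K^{-2}\le w_g\le K^2$ and $|(w_g)_k|\le K^2\rho^{|k|}$. These give the remaining claims. ∎

In the next two lemmas $T=p+D$ with $D$ large, $Z=\det(YY^\top)^{-1/2}$, and $Q$ is the orthogonal projection onto $\ker Y$.

**Lemma A.2.** *(i) For $|t|\le4$, $\log\mathbb Ee^{t(\log Z-\mathbb E\log Z)}\lesssim p/D$.*

*(ii) If $h$ is a smooth function on rank-$D$ projections and is 1-Lipschitz in nuclear norm, then $\log\mathbb Ee^{t(h(Q)-\mathbb Eh(Q))}\lesssim pt^2$ for all $t$.*

*Proof.* Write $Y=Y_0+K^{-1/2}Y_1$, where $Y_1$ is standard Gaussian and $Y_0$ is an independent Gaussian matrix with covariance at most $KI$. First condition on $Y_0$, so that the rows are independent.

Let $\chi_i$ be the distance from row $i$ to the span of the others. Given the others, $\sqrt K\chi_i$ is the norm of a shifted standard Gaussian in $\mathbb R^{D+1}$. Anderson's inequality gives $\mathbb E_i\chi_i^{-8}\lesssim D^{-4}$. Also $\chi_i=\bar\chi(1+z)$, where $\bar\chi\gtrsim\sqrt D$ and $z$ is centered and subgaussian with variance proxy $O(\bar\chi^{-2})$. Expand $(1+z)^{\pm4}$ on $|z|\le1/2$ and use Cauchy–Schwarz elsewhere. This gives
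$$\mathbb E_i\chi_i^4\;\mathbb E_i\chi_i^{-4}\le1+O(1/D).$$
The product $Z\chi_i$ does not depend on row $i$. By Jensen's inequality, each increment of the row-by-row Doob martingale of $\log Z$ has conditional exponential moments at most $1+O(1/D)$ for $|t|\le4$. This proves (i) given $Y_0$.

Changing one row changes $Q$ by at most 2 in nuclear norm. The bounded differences inequality proves (ii) given $Y_0$.

It remains to control the conditional means. The gradients of $\log Z$ and $h(Q)$ with respect to $Y$ have norm at most $2\|Y^+\|_F$, and
$$\mathbb E\big[\|Y^+\|_F^2\mid Y_0\big]=\sum_i\mathbb E[\chi_i^{-2}\mid Y_0]\lesssim p/D.$$
Rank-deficient matrices have codimension $D+1$, so almost every translate of a segment avoids them. The conditional means are therefore $O(\sqrt{p/D})$-Lipschitz in $Y_0$. Gaussian concentration finishes the proof. ∎

**Lemma A.3.** *Let $q\in\{1,2\}$ and $d\mathbb P^*=Z^q\,d\mathbb P/\mathbb EZ^q$. Given $Y$, let $O$ be a uniform orthonormal $q$-frame in $\ker Y$. Under $\mathbb P^*$, the density of $O$ with respect to the uniform law on $q$-frames in $\mathbb R^T$ is proportional to $\det\operatorname{Cov}(YO)^{-1/2}$.*

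*Proof.* Let $\phi(U)\ge0$ be a continuous function of the Gram–Schmidt frame of $U\in\mathbb R^{T\times q}$. For $s>0$,
$$\int\phi(U)e^{-\|U\|_F^2/2}\,\frac{e^{-\|YU\|_F^2/2s}}{(2\pi s)^{pq/2}}\,dU=\frac{(2\pi)^{Dq/2}\,\mathbb E[\phi(U_s)\mid Y]}{\det(YY^\top+sI)^{q/2}},$$
where $U_s$ has independent columns with law $N(0,(I+Y^\top Y/s)^{-1})$. Take expectations and let $s\downarrow0$.

By dominated convergence, the right side tends to a constant times $\mathbb E[Z^q\phi(O)]$. By monotone convergence, the left side tends to a constant times
$$\int\phi(U)e^{-\|U\|_F^2/2}\det\operatorname{Cov}(YU)^{-1/2}\,dU.$$
In the decomposition $U=OR$, the two factors are independent under the Gaussian weight, and $\det\operatorname{Cov}(YU)=(\det R)^{2p}\det\operatorname{Cov}(YO)$. Integrate out $R$. ∎

### A.2 Proof of Theorem 4.1

Put $\delta=c_1\sqrt{D\log p/p}$ with $c_1$ large. We may assume $\delta$ is small, since otherwise the claim is trivial. In Steps 1–3 suppose $d=D$, and take $q=1$.

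**Step 1: change of variables.** Under $\mathbb P^*$, a uniform unit kernel vector $a$ has density proportional to $\psi(a)=\det\Sigma_{aa}^{-1/2}$. This function is homogeneous of degree $-p$. Fix $H$ with $\|H\|\le K^2$, and let $M=I+tH$ with $|t|\le1/(2K^2)$. The map $a\mapsto Ma/|Ma|$ on the sphere has Jacobian $\det M\,|Ma|^{-T}$. Hence
$$\mathbb E^*\big[\det M\,|Ma|^{-D}\,\psi(Ma)/\psi(a)\big]=1.$$
Uniformly in $a$, the logarithm of the integrand is $t\Psi_H(a)+O(Tt^2)$, where
$$\Psi_H(a)=\operatorname{tr}H-D\,a^\top Ha-p\,a^\top\mathsf T(w_a)Ha.$$
Chernoff's bound gives $\mathbb P^*(|\Psi_H(a)|>T\delta)\le2e^{-cT\delta^2}$.

**Step 2: all kernel vectors.** The functions $w_a$, for unit $a\in\mathbb R^T$, have uniformly geometrically decaying coefficients. They therefore have a $1/p$-net in sup norm of size $e^{O(\log^2p)}$. Let $\mathcal H$ consist of the matrices $\mathsf T(w)^{-1}S_k$, with $w$ in this net and $|k|\le T$. Let $\mathcal B$ be the event that $|\Psi_H(a)|>2T\delta$ for some $H\in\mathcal H$ and some unit $a\in\ker Y$.

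The function $\Psi_H/T$ is $O(1)$-Lipschitz on the sphere. So on $\mathcal B$, the inequality $|\Psi_H|>T\delta$ holds on a cap of the kernel's unit sphere with measure at least $p^{-D}$. Thus
$$\mathbb P^*(\mathcal B)\le2p^D|\mathcal H|e^{-cT\delta^2}.$$
By Cauchy–Schwarz and Lemma A.2,
$$\mathbb P(\mathcal B)^2\le\mathbb P^*(\mathcal B)\,\mathbb EZ\,\mathbb EZ^{-1}\le\mathbb P^*(\mathcal B)\,e^{O(p/D)}.$$
Since $p/D\le D$, a large $c_1$ gives $\mathbb P(\mathcal B)\le e^{-D}$.

**Step 3: the approximate equation.** The difference $\mathsf T(wv)-\mathsf T(w)\mathsf T(v)$ is a product of off-diagonal blocks of two bi-infinite Toeplitz matrices. Its Frobenius norm is at most $\|v\|_\infty(\sum_k|k||w_k|^2)^{1/2}$. Taking $v=e_k/w$ gives, for all $k$,
$$\operatorname{tr}\big(\mathsf T(w)^{-1}S_k\big)=T\,(1/w)_k+O(\sqrt T).$$
Outside $\mathcal B$, choose $w$ within $1/p$ of $w_a$. The bound on $\Psi_H$ becomes
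$$\sup_k|a^\top S_ka-(1/w_a)_k|\lesssim\delta\quad\text{for all unit }a\in\ker Y. \tag{4}$$

**Step 4: small kernels and conclusion.** If $d<D$, apply Steps 1–3 to the first $T-D$ channels, whose kernel contains $\ker Y$. In $w_a$, this replaces $\Sigma_{aa}^{-1}$ by $\Sigma_{aa}^{-1/2}\Pi\Sigma_{aa}^{-1/2}$, where $\Pi$ is a projection of corank $D-d$. The function $w_a$ changes by $O(D/p)$, so (4) still holds.

Put $u=1/w_a$. By (4), $\|\Sigma_u-\Sigma_{aa}\|\lesssim\delta$ and $\int u=1+O(\delta)$. Hence $uw_u=1+O(\delta)$, and Lemma A.1 gives $\|u-g\|_\infty\lesssim\delta$. Substitute this in (4). ∎

## Appendix B. Proof of Theorem 4.2

### B.1 A large kernel

**Lemma B.1.** *Consider a regular process with $T=p+D$ and $D\asymp p^{0.9}$. Put $\tilde\beta_{ij}=pD^{-2}\langle B_i^\circ,B_j^\circ\rangle_F$. Then $\mathbb E\tilde\beta_{ii}\lesssim1$ for all $i$, and $\mathbb E|\tilde\beta_{ij}-\beta_{ij}|\lesssim p^{-0.04}$ for $|i|\le\sqrt p$.*

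*Proof.* Use Lemma A.3 with $q=2$ and frame $(a,b)$. Put
$$x_k=a^\top S_kb,\qquad x(v)=\sum_kv_kx_k,\qquad s^2=\max_k\mathbb E^*x_k^2.$$
Note that $x_0=0$. Given $b$, the vector $a$ has density proportional to $\det\Sigma_\perp^{-1/2}$ on the unit sphere of $b^\perp$, where
$$\Sigma_\perp=\Sigma_{aa}-\Sigma_{ab}\Sigma_{bb}^{-1}\Sigma_{ba}\succeq K^{-1}I.$$

Let $b_j$ be the projection of $S_jb$ onto $b^\perp$. On this sphere, the vector field $b_j-x_ja$ has divergence $-(T-2)x_j$. The density is homogeneous of degree $-p$ in $a$. Integration by parts against $x_i=a^\top b_i$ gives
$$\mathbb E^*[b_i^\top b_j]=\mathbb E^*\Big[x_i\Big((D-1)x_j+\operatorname{tr}\Sigma_\perp^{-1}\big(\Sigma_{a,S_jb}-\Sigma_{ab}\Sigma_{bb}^{-1}\Sigma_{b,S_jb}\big)\Big)\Big]. \tag{5}$$
Inside the trace we replaced $b_j$ by $S_jb$, since multiples of $b$ cancel.

Let $\epsilon=p^{-0.04}$ and $\gamma=(\log p)^2/D$. With $\mathbb P^*$-probability $1-O(p^{-10})$, the following both hold.

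- The conclusion of Theorem 4.1 holds. This follows from Cauchy–Schwarz and Lemma A.2(i).
- All coordinates of $a$ and $b$, and all $x_k$, have modulus at most $\sqrt\gamma$. This holds because the frame is uniform given $Y$.

The matrix $S_kS_j-S_{k+j}$ has at most $|k|$ nonzero entries, each equal to $-1$. So on this event, in operator norm,
$$\Sigma_\perp,\ \Sigma_{bb}=\Sigma_g+O(\epsilon),\qquad \Sigma_{b,S_jb}=\int ge_jF+O(\epsilon),$$
$$\Sigma_{ab}=x(F),\qquad \Sigma_{a,S_jb}=x(e_jF)+O(\gamma).$$
With $\mathcal Lv=(v-\mathcal Kv)/g$, the trace in (5) therefore equals
$$p\,x(\mathcal Le_j)+O\Big(p\gamma+p\epsilon\sum_k\rho^{|k|}(|x_k|+|x_{k+j}|)\Big).$$
Off the event, all terms are $O(p)$. Since $D/p$ and $\sqrt p\,\gamma$ are $O(\epsilon)$, we obtain, uniformly in $i$ and $j$,
$$p\,\mathbb E^*[x_i\,x(\mathcal Le_j)]=\mathbb E^*[b_i^\top b_j]+O\big(\epsilon(1+ps^2)\big). \tag{6}$$

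Let $v=(I-\mathcal K)^{-1}u^{(l)}$. Then $\|v\|_\infty\lesssim1$. As $v=u^{(l)}+\mathcal Kv$ and $\kappa$ is uniformly analytic, also $\|v\|_{\mathsf A}\lesssim1$. Moreover $x(\mathcal Lv)=x_l$. Multiply (6) by $v_j$ and sum over $j$.

Taking $i=l$ and using $|b_i^\top b_j|\le1$ gives $ps^2\lesssim1+\epsilon ps^2$. Hence $ps^2\lesssim1$. For $|i|\le\sqrt p$ we have
$$\mathbb E^*[b_i^\top b_j]=g_{i-j}-g_ig_j+O(\epsilon)=\langle u^{(i)},e_j\rangle+O(\epsilon).$$
The same sum then gives $p\,\mathbb E^*[x_ix_l]=\beta_{il}+O(\epsilon)$.

The fourth moments of a uniform frame give
$$p\,\mathbb E[x_ix_l\mid Y]=p\,\frac{(D+1)\langle B_i^\circ,B_l^\circ\rangle_F-\operatorname{tr}(B_i^\circ B_l^\circ)}{D(D-1)(D+2)}=\tilde\beta_{il}+O(p/D^2).$$
It remains to pass from $\mathbb P^*$ to $\mathbb P$. The expression
$$\langle B_i^\circ,B_l^\circ\rangle_F=\operatorname{tr}(QS_iQS_l^\top)-D^{-1}\operatorname{tr}(QS_i)\operatorname{tr}(QS_l)$$
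is 4-Lipschitz in nuclear norm. By Lemma A.2, $\tilde\beta_{il}$ is subgaussian under $\mathbb P$ at scale $O(p^{3/2}D^{-2})=O(p^{-0.3})$, and
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le\log\frac{\mathbb EZ^4}{(\mathbb EZ^2)^2}\lesssim p^{0.1}.$$
The entropy inequality now gives $|\mathbb E^*\tilde\beta_{il}-\mathbb E\tilde\beta_{il}|\lesssim p^{-0.25}$. Both claims follow. ∎

### B.2 Shrinking the kernel

In a suitable real basis, a system in $\mathcal N$ splits into independent *modes*. A real eigenvalue contributes one row of $Y$, and a conjugate pair contributes two.

Remove modes until the kernel has dimension $D=n^{0.9}+O(1)$, leaving $p=T-D$ rows. By Lemma A.1, this changes $g$, $\kappa$ and $\beta$ by $O(D/n)$. Condition on the remaining rows, assume the event of Theorem 4.1 for them, and put $\epsilon=n^{-0.04}$. We restore the removed modes one at a time.

**One step.** Let $V$ span the current kernel, of dimension $m$, and put $\Xi=\sum_{k\ge1}\rho^k\|B_k^\circ\|_F^2$. Suppose the next mode has eigenvalue $\lambda$ and $q\in\{1,2\}$ rows. Project these rows onto $V$ and divide by $\sqrt{G(\lambda)}$. This gives a Gaussian matrix $X\in\mathbb R^{m\times q}$ with bounded covariance.

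By Theorem 4.1, each column of $X$ has covariance $I+O(\epsilon)$ in operator norm. When $q=2$, the cross-covariance of the columns is antisymmetric. The traceless parts of all these blocks have squared Frobenius norm $O(\Xi)$. Consequently $X^\top X=m(I+H)$, where
$$\|H\|_{L^4}\lesssim\epsilon+m^{-1/2},\qquad \mathbb P(\|H\|>1/2)\lesssim e^{-cm}.$$

Fix a $T\times T$ matrix $M$. Put
$$B=(V^\top MV)^\circ,\quad \phi=\|B\|_F^2,\quad N=BB^\top+B^\top B,\quad P=X(X^\top X)^{-1}X^\top.$$
After the step, $\phi$ becomes
$$\phi'=\phi-\operatorname{tr}(PN)+\|PBP\|_F^2-\frac{(\operatorname{tr}PB)^2}{m-q}.$$
The last two terms are at most $2\|PBP\|_F^2$ in modulus, and $\|PBP\|_F^2\le\operatorname{tr}(PN)\le2\phi$.

The Gaussian quadratic form $\operatorname{tr}(X^\top NX)$ has mean $2q\phi(1+O(\epsilon))$ and $L^4$ norm $O(\phi)$. Since $B$ is traceless, $\mathbb E\|X^\top BX\|_F^2\lesssim\phi(1+\Xi)$. Splitting on the event $\|H\|\le1/2$ yields
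$$\mathbb E\operatorname{tr}(PN)=\frac{2q\phi}m\big(1+O(\epsilon+m^{-1/2})\big),$$
$$\|\operatorname{tr}(PN)\|_{L^2}\lesssim\frac\phi m,\qquad \mathbb E\|PBP\|_F^2\lesssim\frac{\phi(1+\Xi)}{m^2}.$$
So, whenever $\Xi\le\epsilon m$, the quantity $z(M)=p\phi/m^2$ satisfies
$$|\mathbb Ez'-z|\lesssim z\,\frac{\epsilon+m^{-1/2}}m,\qquad \mathbb E(z'-z)^2\lesssim\frac{z^2}{m^2}. \tag{7}$$

**All steps.** Stop if $\bar z=\sum_{k\ge1}\rho^kz(S_k)$ exceeds $n^{0.05}$. Before stopping, $\Xi/m=\bar zm/p\le\epsilon$, so (7) applies. Since $d\le n^{0.01}$, the coefficients in the two bounds of (7) sum over $d<m\le D$ to $O(d^{-1/2})$ and $O(d^{-1})$.

The stopped process therefore has $\mathbb Ez^2\lesssim z_{\rm start}^2$ at all times. Its Doob decomposition gives
$$\mathbb E|z_{\rm end}-z_{\rm start}|\lesssim z_{\rm start}\,d^{-1/2}.$$
By Lemma B.1 and Markov's inequality, the unconditional probability of stopping is $O(n^{-0.05})$. Take $M=S_i\pm S_j$, polarize, and apply Lemma B.1 together with $n/p=1+O(n^{-0.1})$. This proves Theorem 4.2. ∎

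## Appendix C. Proofs of the upper bounds

**Lemma C.1.** *Let $H$ be a function on $\{|\lambda|\le\rho\}$ with $H\asymp1$ and Lipschitz constant $O(1)$. Suppose two probability measures on this disc satisfy $|\int\lambda^j\bar\lambda^lH^{-1}d(\mu-\mu')|\le\eta$ for $j+l\le N$. Then $W_1(\mu,\mu')\lesssim1/N+e^{O(N)}\eta$.*

*Proof.* Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Extend $\varphi H$ to an $O(1)$-Lipschitz function on $[-1,1]^2$. By Jackson's theorem, it is uniformly within $O(1/N)$ of a polynomial of total degree $N$. This polynomial is bounded on the square. Its Chebyshev expansion shows that its coefficients in $\lambda,\bar\lambda$ have absolute sum $e^{O(N)}$. Integrate against $H^{-1}d(\mu-\mu')$ and take the supremum over $\varphi$. ∎

### C.1 Reversible systems

By Theorem 4.1 and Lemma A.1, $\|\hat g-g\|_{\mathsf A}\le n^{-1/5}$ with probability at least $1-e^{-\sqrt n}$. By (2), the measure $\mu_A$ rounded to the grid then has objective value $O(n^{-1/5})$ in Algorithm 1. So does the minimizer.

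Apply Lemma C.1 with $H=G$ and $N=\lfloor c\log n\rfloor$ for a small $c$. The error is $O(1/\log n)$. ∎

### C.2 Normal systems

For bounded $d$ there is nothing to prove. Shortening the trajectory changes $\log d$ by at most a constant factor. So assume that $d$ is large and $d\le n^{0.01}$. By Theorems 4.1 and 4.2, except with probability $O(J^2d^{-1/4})$,
$$\|\hat g-g\|_{\mathsf A}\lesssim1/d,\qquad \max_{|i|,|j|\le2J}|\hat\beta_{ij}-\beta_{ij}|\le d^{-1/4}.$$

For $j\ne0$ we have $\sum_i(1/g)_{i-j}u^{(i)}=e_j$. Hence
$$\hat R_{jl}=\langle e_j,(I-\mathcal K)^{-1}e_l\rangle+O(d^{-1/4}).$$
The Fourier entries of $\mathcal K$ are $O(e^{-c(|j|+|l|)})$, and $I-\mathcal K$ is well conditioned on mean-zero functions. So truncation to $0<|j|,|l|\le J$ commutes with inversion up to $O(e^{-cJ})$. It follows that
$$\|\hat\kappa-\kappa\|_\infty\lesssim J^3d^{-1/4}\lesssim d^{-1/5}.$$
Argue as in C.1, using (3) and Lemma C.1 with $H=G^2$ and $N=\lfloor c\log d\rfloor$. The risk is $O(1/\log d)$. ∎

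### C.3 Sensor noise

Assume $d=n^{1-o(1)}$, and shorten the trajectory so that $d\le n$. We perturb the scaling equation by adding simulated channels.

**The estimator.** Let $\Phi$ be the set of even functions with $K_1^{-1}\le\phi\le K_1$ and $|\phi_k|\le K_1\rho_1^{|k|}$. Here $K_1$ is large and $\rho_1<1$ is close to 1, both depending only on $\rho$ and $\sigma$.

For $\phi\in\Phi$, append to $Y$ a further $d-1$ independent Gaussian rows with spectral density $\phi$. The enlarged matrix has a one-dimensional kernel, contained in $\ker Y$. Its scaling function $g^\phi$ solves
$$\frac1{g^\phi}=(1-\varepsilon)w_{g^\phi}+\varepsilon\frac{\phi}{\int\phi g^\phi},\qquad \varepsilon=\frac{d-1}{n+d-1}=n^{-o(1)}, \tag{8}$$
where $w$ refers to the original system.

Compute the unit null vector $a$ for each $\phi$ in a $1/n$-net of $\Phi$, of size $e^{O(\log^2n)}$. Call a system in $\mathcal S_\sigma$ *compatible* if $\sup_k|g_k^\phi-a^\top S_ka|\le n^{-1/5}$ for every $\phi$ in the net. Return the spectrum of a compatible system, or $\delta_0$ if there is none. This estimator is invariant.

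By Theorem 4.1, the true system is compatible with probability tending to one, uniformly over the class. It suffices to show that $W_1(\mu_A,\mu_{A'})\to0$ for any sequence of pairs of systems compatible with the same data. Coefficient decay and Lemma A.1 give $\|g^\phi-g'^\phi\|_\infty\lesssim n^{-1/6}$ for such a pair and all $\phi\in\Phi$.

**Agreement on a short segment.** Fix $\eta\in(0,1)$. Let $g$ solve (1) for the first system, and put
$$v=\eta+\cos2\omega,\qquad u_s=(1-s)g+sv,\qquad \phi_s=\frac{1/u_s-(1-\varepsilon)w_{u_s}}{\varepsilon}.$$
On a fixed complex strip, $\phi_s=1/g+O(s/\varepsilon)$ for small $s$. So $\phi_s\in\Phi$ for $0\le s\le c\varepsilon$. Also $\int\phi_su_s=1$, so (8) shows that $g^{\phi_s}=u_s/\int u_s$. Comparing (8) for the two systems gives
$$\|w_{u_s}-w'_{u_s}\|_\infty\lesssim n^{-1/6},\qquad 0\le s\le c\varepsilon.$$

**Analytic continuation.** For fixed $k\ge1$, the function
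$$\chi_n(s)=\tfrac1n\operatorname{tr}\big(\Sigma_{u_s}^{-1}A^{k+2}\big)-\tfrac1n\operatorname{tr}\big(\Sigma_{u_s}'^{-1}A'^{\,k+2}\big)$$
is therefore $O(n^{-1/6})$ on $[0,c\varepsilon]$. Extend $u\mapsto\Sigma_u$ linearly. For both systems, $\Sigma_v=A^2+\eta\Gamma_0\succeq\eta I$ and $\Sigma_g\succeq K^{-1}I$. So the $\chi_n$ are analytic and uniformly bounded on a complex neighborhood of $[0,1]$ that depends on $\eta$ but not on $n$.

A $j$-th finite difference with step $h=\varepsilon/\log n$ gives
$$|\chi_n^{(j)}(0)|\lesssim_{j,\eta}n^{-1/6}h^{-j}+h\to0.$$
By Montel's theorem and the identity theorem, $\chi_n(1)\to0$.

Finally, $\|A\Sigma_v^{-1}\|\le\eta^{-1/2}$, so
$$\tfrac1n\operatorname{tr}(\Sigma_v^{-1}A^{k+2})=\tfrac1n\operatorname{tr}A^k-\tfrac\eta n\operatorname{tr}(A^k\Sigma_v^{-1}\Gamma_0)=\tfrac1n\operatorname{tr}A^k+O(\sqrt\eta).$$
Since $\eta$ is arbitrary, every moment of $\mu_A-\mu_{A'}$ tends to zero. Lemma C.1 with $H=1$ completes the proof. ∎

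## Appendix D. Proofs of the lower bounds

### D.1 Preliminaries

We use Le Cam's method in the following form. Suppose two priors give data laws within total variation $1/2$. Suppose also that under these priors $\mu_A$ is within expected $W_1$ distance $\eta$ of fixed measures $\bar\mu$ and $\bar\mu'$, respectively. Then the minimax risk is at least $W_1(\bar\mu,\bar\mu')/4-\eta$. Our priors draw modes independently, so the standard bound for empirical measures in the plane gives $\eta=O(n^{-1/3})$.

By [7, Proposition 2], for every $N\ge1$ and $r>0$ there are probability measures $\pi,\pi'$ on $[0,r/2]$ with the same first $N$ moments and $W_1(\pi,\pi')\gtrsim r/N$.

If $L_\Delta$ is the density of $N(0,I+\Delta)$ relative to $N(0,I)$, then for $\|\Delta\|,\|\Delta'\|<1$,
$$\mathbb E_0[L_\Delta L_{\Delta'}]=\det(I-\Delta\Delta')^{-1/2}. \tag{9}$$

**Lemma D.1.** *Let $\pi,\pi'$ be probability measures on $[0,\vartheta r]$ with the same first $N$ moments, where $\vartheta\le1/2$.*

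*(i) Let $L_s$ be likelihood ratios with respect to a common law. Suppose $\mathbb E_0[L_sL_{s'}]-1$ extends analytically to $|s|,|s'|\le r$ with modulus at most $M$. Then the mixtures over $\pi$ and $\pi'$ are within total variation $\sqrt M\vartheta^{N+1}$.*

*(ii) Let $\Delta_s$ be a polynomial in $s$ with real symmetric $D\times D$ coefficients, and suppose $\|\Delta_s\|\le\tau<1$ for complex $|s|\le r$. Take one row from $N(0,I+\Delta_s)$ and $\ell-1$ independent standard Gaussian rows, and mix them by a Haar orthogonal matrix. If $\tau^2D\le\ell-3$, then (i) applies with $M=3\sqrt\ell$.*

*Proof.* (i) The Taylor coefficient of $s^js'^l$ is at most $Mr^{-j-l}$ in modulus. Integrating against $(\pi-\pi')^{\otimes2}$ bounds the squared $L^2$ distance between the mixtures by $M(\sum_{j>N}\vartheta^j)^2$.

(ii) Given the mixing matrix, the covariance is $I+vv^\top\otimes\Delta_s$ for a uniform unit vector $v$. By (9),
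$$\mathbb E_0[L_sL_{s'}]=\mathbb E\det(I-t^2\Delta_s\Delta_{s'})^{-1/2},$$
where $t=\langle v,v'\rangle$ has density at most $\sqrt\ell(1-t^2)^{(\ell-3)/2}$ on $[-1,1]$. The series for $\log\det$ defines the analytic extension. The integrand has modulus at most $(1-\tau^2t^2)^{-D/2}\le(1-t^2)^{-\tau^2D/2}$, so its mean has modulus at most $2\sqrt\ell$. ∎

A noiseless mode with eigenvalue zero is a standard Gaussian row. We call it *white*.

### D.2 Proof of Proposition 4.4 and Theorem 4.3(a), (b)

**Theorem 4.3(a).** For $T\le n$, the matrix $Y$ has rank $T$ almost surely. Invertible matrices act transitively on such matrices. So the output law of an invariant estimator is the same for every system. Comparing $A=\rho I$ with $A=-\rho I$ gives risk at least $\rho$, and $\delta_0$ attains it.

**Proposition 4.4(i).** Let $T<n$, and take
$$A_\pm=\operatorname{diag}(0_T,\pm\rho I_{n-T}),\qquad C=\begin{pmatrix}I&0\\sM&I\end{pmatrix},$$
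with $M$ standard Gaussian. Let $H_1,H_2$ be the two blocks of the state trajectory. The square matrix $H_1$ is almost surely invertible, so the data are equivalent to $(H_1,\,M+s^{-1}H_2H_1^{-1})$. As $s\to\infty$, this converges in total variation to $(H_1,M)$ under either sign. The two spectra are at distance $2\rho(1-T/n)$.

**Proposition 4.4(ii).** Let $C$ be Haar orthogonal. Draw $\lfloor n/2\rfloor$ eigenvalues independently from $\pi$ or $\pi'$, with $N=\lceil3\log_2n\rceil$. Make the other modes white. Switch the prior of one mode at a time.

By Haar invariance, we may first mix that mode with all the white modes, giving a block of $\ell>n/2$ rows. The remaining rows are independent of the block. Apply Lemma D.1(ii) with $\Delta_s=\sum_{k\ne0}s^{|k|}S_k$ and $\tau=3r$. Here $r\le\min(\rho,1/4)$ is a constant small enough that $9r^2T\le\ell-3$.

Each switch costs $O(n^{1/4}2^{-N})$ in total variation, so all switches together cost $o(1)$. The mean spectra are at distance $\gtrsim1/N$. This proves (ii), and with it the lower bound in Theorem 4.3(b).

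**Proposition 4.4(iii).** At least half of all symmetric sign matrices $M$ have norm at most $3\sqrt n$. A greedy packing selects $e^{cn^2}$ of them that pairwise differ in at least $cn^2$ entries. For $A=\delta M/\sqrt n$, the Kullback–Leibler divergence of the trajectory from white noise is
$$-\tfrac{T-1}2\log\det(I-A^2)\lesssim\delta^2n^2.$$
Apply Fano's inequality with a small constant $\delta$. ∎

### D.3 Proof of the lower bound in Theorem 4.3(c)

For $d>n^{1/5}$, use $\mathcal S\subset\mathcal N$ and part (b). Otherwise put $r=\min(\rho,1/4)$. Take $\lfloor n/4\rfloor$ independent conjugate pairs $se^{\pm i\theta}$, with $\theta$ uniform and $s$ drawn from $\pi$ or $\pi'$. Make the other modes white.

Switch the prior of one pair at a time. Let the columns of $W$ be an orthonormal basis of the kernel of all other rows, which has dimension $d+2$. We claim that at every switch
$$\mathbb E\|W^\top S_kW\|_F^4\lesssim d^4/n^2\qquad\text{for all }k\ne0. \tag{10}$$

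**Proof of (10).** Reveal the other pairs in order. Let $Q_i$ be the projection onto the kernel of the first $i$ pairs. Its rank $m$ is at least $n/2$. Put $t_i=\max_{k\ne0}\|\operatorname{tr}(S_kQ_i)\|_{L^4}$, so that $t_0=0$.

Let the columns of $X\in\mathbb R^{T\times2}$ be the next pair, and write $X^\top Q_iX=m(I+H)$. The decrease in $\operatorname{tr}(S_kQ_i)$ is
$$\operatorname{tr}\big[(X^\top Q_iX)^{-1}X^\top Q_iS_kQ_iX\big].$$
It has modulus at most 2, and is within $2\|H\|$ of $m^{-1}\operatorname{tr}(X^\top Q_iS_kQ_iX)$. Averaging over $\theta$ gives $\mathbb EXX^\top=2I$. So the last expression has conditional mean $2m^{-1}\operatorname{tr}(S_kQ_i)$. The means and variances of Gaussian quadratic forms give
$$\mathbb E\big[\|H\|\mid Q_i\big]\lesssim n^{-1}\sum_{j\ge1}r^j|\operatorname{tr}(S_jQ_i)|+n^{-1/2}.$$
Bounding the martingale part by Azuma's inequality, we obtain $t_i\lesssim\sqrt n+n^{-1}\sum_{j<i}t_j$. Grönwall's inequality gives $t_i\lesssim\sqrt n$.

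The white rows then select a uniform $(d+2)$-dimensional subspace of the last kernel. In a uniform orthonormal basis of it, each entry of $W^\top S_kW$ has $L^4$ norm $O(n^{-1/2})$. This proves (10).

**Cost of a switch.** Given $W$, the final kernel is a function of the switched pair projected onto $W$. This projection has covariance $I+\Delta$, where
$$\Delta=\sum_{k\ge1}s^k\big(R_{k\theta}\otimes W^\top S_kW+R_{k\theta}^\top\otimes W^\top S_k^\top W\big)$$
and $R_\theta$ is the planar rotation by $\theta$. For complex $|s|\le r$,
$$\|\Delta\|_F\le\Xi:=3\sum_{k\ge1}r^k\|W^\top S_kW\|_F.$$
When $\Xi\le1/2$, expression (9) equals $1+\frac12\operatorname{tr}(\Delta\Delta')+O(\Xi^4)$. The trace term vanishes after averaging over $\theta$. Lemma D.1(i) therefore bounds the conditional total variation by $O(\Xi^22^{-N})$.

By (10), all switches together cost at most a constant times
$$n\big(2^{-N}\mathbb E\,\Xi^2+\mathbb P(\Xi>1/2)\big)\lesssim d^22^{-N}+d^4/n.$$
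The total is below $1/2$ for some $N\asymp\log(1+d)$. Since $\lambda\mapsto|\lambda|$ is 1-Lipschitz, the mean spectra are at distance $\gtrsim W_1(\pi,\pi')\gtrsim1/N$. Apply Le Cam's method with $\ker Y$ as the data. ∎

### D.4 Proof of the lower bound in Theorem 4.3(d)

Suppose $d\le n^{1-\gamma}$ along a subsequence, for a fixed $\gamma\in(0,1/2]$. We trade the number of nonzero eigenvalues against their noise levels.

**The priors.** Write $f=f_\rho$. For a small constant $t>0$, let $g\propto1/(1+tf)$ have integral one, and put $G=\int gf$. Then
$$1/g=1+\bar\theta(f-G),\qquad \bar\theta=t/(1+tG).$$
A mode with eigenvalue $\rho$ and sensor noise variance $\nu\in[0,\sigma^2]$ has spectral density $f+\nu$. Rescaling its row, which preserves the kernel, turns this into $1+\theta(f-G)$, where
$$\theta=\frac1{G+\nu}\in\mathcal I=\Big[\frac1{G+\sigma^2},\frac1G\Big].$$
A white mode corresponds to $\theta=0$.

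For small $t$, there is a mixture $\pi$ of $\delta_0$ and the uniform law on $\mathcal I$, with both weights positive, whose mean is $2\bar\theta$. Let $N=\lceil6/\gamma\rceil$. Choose a polynomial $h$ with $\int_{\mathcal I}h\,d\theta=1$ and $\int_{\mathcal I}\theta^jh\,d\theta=0$ for $1\le j\le N$. For a small constant $c_\gamma>0$,
$$\pi'=\pi+c_\gamma\big(h\mathbf 1_{\mathcal I}\,d\theta-\delta_0\big)$$
is a probability measure with the same first $N$ moments as $\pi$.

Draw $\lfloor n/2\rfloor$ modes from $\pi$ or $\pi'$, and make the rest white. The two mean spectra are at distance at least $\rho c_\gamma/3$.

**Cost of a switch.** Switch one mode at a time. Group it with $\ell-1$ of the white modes, where $\ell=\lceil n^{1-\gamma}\rceil$. Let the columns of $W$ be an orthonormal basis of the kernel of the rows outside this group. Its dimension is $D=\ell+d\le2\ell$.

With probability $1-O(n^{-10})$, the average $\hat\theta$ over the outside modes is $\bar\theta+O(n^{-\gamma/3})$. For the outside process, $w_g=1+\hat\theta(f-G)$. By Lemma A.1, its scaling function is $g+O(n^{-\gamma/3})$. Theorem 4.1 then shows that, with probability $1-O(n^{-10})$,
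$$\Delta=W^\top\mathsf T(f)W-GI\quad\text{satisfies}\quad\|\Delta\|\le\epsilon:=c_2n^{-\gamma/3}$$
for a constant $c_2$.

Projected onto $W$, the switched row has covariance $I+\theta\Delta$. Mixing the group by a Haar orthogonal matrix preserves the final kernel. Apply Lemma D.1(ii) with $\Delta_\theta=\theta\Delta$, $r=1/(2\epsilon)$, $\tau=1/2$ and $\vartheta=2\epsilon/G$. The switch costs
$$O_\gamma\big(n^{1/4}\epsilon^{N+1}+n^{-10}\big)=O_\gamma(n^{-7/4}).$$
Summing over the modes, the two laws of $\ker Y$ are within total variation $o(1)$. By Le Cam's method, $\mathcal R(\mathcal S_\sigma)$ is bounded away from zero along the subsequence. ∎
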